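# An Almost Quadratic Lower Bound for Deterministic Sink-Finding in P-Cubes and P-Matroid USOs

Claude

*Autonomous unpublished manuscript*

## Abstract

Borzechowski and Weber used degenerate instances to show that deterministic algorithms need $n$ vertex evaluations to find the sink of an $n$-dimensional P-matroid USO or P-cube. They also showed that the adversary behind the almost quadratic bound of Schurr and Szabó can be forced out of these classes. We prove that an almost quadratic bound holds for both classes nevertheless. Every deterministic algorithm that sees its input only through vertex evaluations needs $\Omega(n^2/\log^4 n)$ of them on the P-cube of some non-degenerate P-LCP. Both the matrix and the right-hand side of this instance depend on the algorithm. The proof builds a triangular complementarity problem on a depth-robust graph and reuses it $\Theta(n/\log^3 n)$ times, changing it only by a low-rank matrix between uses.

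## 1 Introduction

A lower bound for a combinatorial abstraction need not say anything about the problems being abstracted, since the hard instances may have no geometric origin. This is the situation for unique sink orientations (USOs). Every non-degenerate P-matrix linear complementarity problem (P-LCP) induces a USO, called a *P-cube*, whose sink gives the solution [10, 11]. Klaus [7] extended this reduction to oriented matroids, obtaining the larger class of *P-matroid USOs*. The known superlinear lower bounds for general USOs do not cover either class.

Borzechowski and Weber [4] proved a lower bound of $n$ vertex evaluations for both classes. Their adversary keeps a degenerate face that contains the sink, and gives up one of its dimensions per query. The adversary of Schurr and Szabó [9] is far more economical. It gives up only $O(\log n)$ dimensions per $\Theta(n)$ queries, and then starts afresh in the remaining face. It can, however, produce orientations that are not P-matroid USOs [4, Appendix A]. Starting afresh is also a problem for P-LCPs, because the submatrix that governs a face has already influenced the answers given outside that face.

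We show that deterministic algorithms need $\Omega(n^2/\log^4 n)$ vertex evaluations on P-cubes, and hence on P-matroid USOs (Theorem 11). This recovers the bound of Schurr and Szabó up to a factor of $\log^3 n$.

Our matrix is hidden from the algorithm and is chosen by the adversary, whereas the linear bound of [4] holds for every fixed uniform P-matroid. No superlinear bound can hold in that generality. There are K-matrices that realize uniform P-matroids, and all directed paths in their cubes have linear length [6].

The proof has three ingredients.

1. We build one triangular system with a hidden real parameter. An adversary can use it to answer $\Theta(n/\log n)$ queries with many outgoing edges each, even after many dimensions have been deleted.
2. After these queries, we pick $O(\log^2 n)$ dimensions and change the system by a matrix of rank $O(\log^2 n)$. All answers are preserved, and a single linear functional now separates the queried vertices from a face that fixes only the picked dimensions.
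3. We join many such stages into one P-LCP. Each low-rank change is switched on by $O(\log^3 n)$ extra dimensions, in a way that earlier queries cannot detect.

### 1.1 Related Work

To our knowledge, the bound of [4] is the best published one for arbitrary deterministic algorithms on either class. It superseded a logarithmic bound of Weber and Widmer [12]. For general USOs, Batziou, Fearnley, Hollender and Savani [3] recently proved a deterministic bound of $\Omega(n^3/\log n)$. Baligács, Disser and Mosis [2] proved a randomized bound of $n^{\Omega(\log n)}$, and point out that their instances need not be realizable.

Working in stages that each end with a hypersink is the idea of Schurr and Szabó [9]. Choosing that face at random, so that every query has an edge pointing towards it, appears in [2, 3]. Giving the stages infinitesimally decreasing right-hand sides is the composition technique of [4]. We also use the depth-robust graphs of Erdős, Graham and Szemerédi [5], a degree reduction in the style of Alwen, Blocki and Pietrzak [1], and the repeated reflections familiar from Klee–Minty cubes [8].

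### 1.2 Paper Overview

Section 2 introduces a convenient description of P-cubes. Section 3 treats a single stage. Section 4 combines the stages into one P-LCP. Section 5 shows that the adversary can answer each query before this P-LCP is fully specified, and derives the lower bound.

## 2 Preliminaries

### 2.1 P-Cubes

Let $M$ be a P-matrix, that is, a matrix whose principal minors are all positive. For a vertex $y\in\{0,1\}^n$, solve $w-Mz=q$ subject to $z_j=0$ if $y_j=0$, and $w_j=0$ if $y_j=1$. We call $x_j:=z_j-w_j$ the *value* of dimension $j$ at $y$. Note that $z_j=y_jx_j$.

The instance is *non-degenerate* if no value is zero. Its P-cube directs the $j$-edge at $y$ towards $y_j=1$ if $x_j>0$, and towards $y_j=0$ otherwise. Thus the edge is outgoing exactly if $(1-2y_j)x_j>0$. A *vertex evaluation*, or *query*, returns the signs of all values at a vertex. Every P-cube is a USO [10] and a P-matroid USO [7].

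A *hypersink* is a face such that every edge with exactly one endpoint in it points into it. A hypersink contains the global sink.

We often give a dimension $j$ a *target* $\tau_j\in\{0,1\}$, and then write $\sigma_j:=2\tau_j-1$. The dimension is *wrong* at $y$ if $y_j\ne\tau_j$, in which case $\sigma_j=1-2y_j$.

### 2.2 Infinitesimals

Let $\mathbb K$ be the field of real rational functions in
$$t,\quad 1/\gamma,\quad \Lambda,\quad 1/\varepsilon,\quad W,\quad \Gamma,\quad 1/\delta .$$
We order it so that each of these exceeds every real rational function of its predecessors. For $a,b\in\mathbb K$ we write

- $a\lesssim b$ if $|a|\le c|b|$ for some real $c$,
- $a\ll b$ if $|a|\le c|b|$ for every real $c>0$,
- $a\approx b$ if $a-b\ll b$.

Here $c$ may depend on $n$ and on all real data. For vectors and matrices the first two relations are meant entrywise, and $\|\cdot\|$ is the maximum norm. The symbols $t^*$ and $W^*$ stand for unspecified finite powers of $t$ and $W$.

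Every non-zero element of $\mathbb K$ is $\approx$ a unique real multiple of a Laurent monomial, its *leading term*. We use the following *no-cancellation principle*. If the leading coefficients of some non-zero elements are linearly independent over $\mathbb Q$, then each element is $\lesssim$ their sum, and their leading terms determine the leading term of the sum.

### 2.3 Networks

A *network* is a square linear system over $\mathbb K$ with one variable $x_j$ per dimension, and possibly further auxiliary variables. The column of $x_j$ may depend on $y_j$. Nothing else depends on $y$. The network is *valid* if its determinant is non-zero and has the same sign for all $y$.

**Lemma 1.** *For every valid network there is a rational, non-degenerate P-LCP $(M,q)$ whose values have the signs of the $x_j(y)$ wherever these are non-zero. Moreover, any $n$ columns of $[I;-M]$ can be assumed linearly independent.*

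*Proof.* Finitely many strict inequalities in $\mathbb K$ remain true when the indeterminates are replaced by suitable reals. So assume that the network is real, with matrix $J(y)$.

Multiply the system by $J(0)^{-1}$. The auxiliary columns and the columns for $y_j=0$ become unit vectors. Let $M$ consist of the columns for $y_j=1$, restricted to the rows of the $x_j$. These rows now read $Mz-w=-q$ for some $q$, and the principal minors of $M$ are the numbers $\det J(y)/\det J(0)>0$. A small generic rational perturbation of $(M,q)$ completes the proof. ∎

## 3 A Triangular System That Can Be Reused

Throughout, $m$ is a sufficiently large integer. The final dimension will be $\Theta(m)$.

### 3.1 Folding Along a Depth-Robust Graph

**Lemma 2.** *There is a constant $c_0>0$ such that, with $e:=c_0m/\log m$, some acyclic digraph on $m$ nodes has the following properties. All in- and outdegrees are at most $2$, and deleting at most $e$ nodes always leaves a directed path with at least $c_0m$ nodes.*

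*Proof.* By [5], for every large $k$ there is an acyclic digraph with $O(k)$ nodes and $O(k\log k)$ arcs in which any $k$ nodes are avoided by a directed path of length $k$. Replace each node by a path that has one node for each incoming arc, then $\lceil\log k\rceil$ further nodes, and then one node for each outgoing arc. Deleting $k$ nodes now leaves a path with at least $k\log k$ nodes. Take $k=\Theta(m/\log m)$ and pad with isolated nodes. ∎

Fix such a graph. Some nodes may be declared *dead*, and the others are *live*. Each live node has two *input signals*, one for each possible incoming arc. An input signal equals the output of the tail of the arc, or $1/2$ if the arc does not exist or its tail is dead. Each node owns $d+4$ dimensions, where $d:=\lceil 26/c_0\rceil$. For a live node their values are defined as follows, always with $z_j=y_jx_j$.

**Guards.** An input signal $\iota$ has two *guards* $j,j'$, with
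$$x_j=\iota,\qquad x_{j'}=z_j-1 .$$
They forward $\iota':=z_j-z_{j'}$. If $(y_j,y_{j'})=(1,0)$, then $\iota'=\iota$ and the arc is *passing*. Otherwise $\iota'\in\{0,1\}$ and the arc is *blocked*. Both guard edges can be incoming only if $0<\iota<1$ in the passing case, and only if $\iota\notin[0,1]$ in the blocked case.

**Folds.** Let $\lambda\in[0,1]$ be a global parameter. The node has weights $\beta_0,\beta_1,\beta_2\in[0,1/3]$, and we put $\chi_0:=\beta_0\lambda+\beta_1\iota_1'+\beta_2\iota_2'$. For $l=1,\dots,d$, its $l$-th *fold* $j$ has
$$x_j=\chi_{l-1}-\tfrac12,\qquad \chi_l:=2\chi_{l-1}-4z_j .$$
The *output* of the node is $\chi_d$. We have $\chi_l\in\{2\chi_{l-1},\,2-2\chi_{l-1}\}$, and the smaller option is taken when the edge is incoming. Hence the output lies in $[0,1]$ whenever all edges of the node are incoming. This gives the following observation.

> **(B)** If an arc between live nodes is blocked, then the edges of its tail and of its two guards cannot all be incoming, whatever real numbers the input signals of the tail are.

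Let $U=\{1,\dots,(d+4)m\}$ be the set of all these dimensions, numbered node by node in topological order and within a node as above. The values satisfy a system $x=B^0z+p^0(\lambda)$, where $B^0$ is strictly lower triangular. Declaring a node dead zeroes its rows and columns and changes $p^0$.

For fixed $y$, all signals and values are affine in $\lambda$. We call their derivatives *slopes*.

**Lemma 3.** *The weights can be chosen so that the following holds for all $y$ and all sets of dead nodes. The output of every live node has non-zero slope. On any path of at least $c_0m/2$ passing arcs between live nodes, the signal of the last arc has slope at least $2^m$ in absolute value.*

*Proof.* Let $S_u$ be the slope of $\chi_0$ at a node $u$ with predecessors $u_1,u_2$. Then
$$S_u=\beta_0+\beta_1G_1S_{u_1}+\beta_2G_2S_{u_2},$$
where the gain $G_i$ is $\pm2^d$ on a passing arc with live tail, and $0$ otherwise. There are at most $9^m$ patterns of gains, and we use this recursion to define $S_u$ at all nodes for each of them.

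Fix a pattern and draw the weights independently and uniformly. Put
$$X_u:=\max\Bigl(1,\ \frac{\max(1,|G_1S_{u_1}|,|G_2S_{u_2}|)}{|S_u|}\Bigr).$$
Condition on the weights of earlier nodes, and consider the weight of $u$ with the largest coefficient. This gives $\Pr[X_u>r^2]\le6/r^2$ for $r\ge1$, so the conditional expectation of $\sqrt{X_u}$ is at most $7$.

The sum of $\prod_u\sqrt{X_u}$ over all patterns therefore has expectation at most $63^m$. Hence some weights satisfy $\prod_uX_u\le2^{12m}$ for every pattern. In particular, no $S_u$ vanishes. On a path of $p\ge c_0m/2$ passing arcs, the last signal has slope at least $2^{dp}/\prod_uX_u\ge2^m$ in absolute value. ∎

### 3.2 One Stage

Fix these weights. Every live value is either a non-constant affine function of $\lambda$ or one of the constants $\pm\frac12,-1$. Choose $T=\Theta(m/\log m)$ such that $T\le e/4$ and $\Delta:=(3|U|+3)^{-T}\ge2^{-m/2}$.

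The *stage adversary* keeps an interval for $\lambda$, initially $[0,1]$. At a query $y$, the zeros of the live values cut the interval into at most $|U|+1$ pieces. The adversary keeps the middle third of a longest piece and reports the signs that the values have there.

After at most $T$ queries it fixes a rational $\lambda$ in its interval. This $\lambda$ has distance at least $\Delta$ from all the zeros. Consequently, the following holds at every query.

- All live values satisfy $|x_j|\ge\rho$, for a rational $\rho\in(0,1)$ that is independent of the queries and of the dead nodes.
- The signal at the end of any path as in Lemma 3 has absolute value at least $2^{m/2}$.

We also need a perturbed system. Add $\theta_{j0}+\sum_{i<j}\theta_{ji}z_i$ to the equation of every live dimension $j$, summing over live $i$. The reals $\theta_{ji}$ are fixed once and for all. We take them algebraically independent over the field generated by the weights. We also take them so small that the perturbed values $\tilde x_j$ satisfy
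$$|\tilde x_j-x_j|<2^{-d-1}\rho$$
for all $y$, all $\lambda\in[0,1]$ and all sets of dead nodes.

Let $B$ be the perturbed matrix when all nodes are live. Let $B_D$ arise from it by zeroing the rows and columns in the set $D$ of dead dimensions. Let $\mathbb F\subset\mathbb R$ be the field generated by the weights and the $\theta_{ji}$.

**Lemma 4.** *There is an integer $\kappa=\Theta(\log^2m)$ with the following property. Suppose that at most $e/4$ nodes are dead and that the stage adversary has answered at most $T$ queries. Then there are a set $K\subseteq U\setminus D$ of at most $\kappa$ dimensions, made up of whole nodes, targets on $K$, and a matrix $N$ and vector $p$ over $\mathbb F$ such that:*

1. *$\operatorname{rank}(N-B_D)\le2\kappa$, the columns of $N$ in $D\cup K$ vanish, and $N_{ji}=0$ whenever $j\notin K$ and $i\ge j$.*
2. *At every query $y$, the solution of $x'=Nz'+p$, $z'_j=y_jx'_j$, has the reported signs on $U\setminus D$.*
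3. *At every query $y$, the sum $A(y):=\sum_{j\in K\text{ wrong}}\sigma_jx_j'$ satisfies $2<A(y)<3$.*

We call $K$ the *key* of the stage.

*Proof.* We regard $y_j$, $\tilde x_j$ and $\tilde z_j:=y_j\tilde x_j$ as functions on the set of queries.

**Pivots.** Let $E_j$ be the $\mathbb F$-span of the constant $1$ and the $\tilde z_i$ with $i\le j$ live, and put $E:=E_{|U|}$. Note that $\tilde x_j\in E_{j-1}$. Call $j$ a *pivot* if $E_j\ne E_{j-1}$. There are at most $T$ pivots.

If a live $j$ is not a pivot, then $y_jE_{j-1}\subseteq E_{j-1}$. To see this, note that $E_{j-1}$ is defined over the field generated by the weights and the $\theta$'s of earlier rows. Any linear form over that field which vanishes on $E_{j-1}$ also vanishes on $y_j\tilde x_j$. Comparing the coefficients of $\theta_{j0}$ and $\theta_{ji}$ shows that it vanishes on $y_j$ and on $y_j\tilde z_i$ for each live $i<j$.

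Multiplying by one bit at a time, in increasing order, we obtain the following.

> **(E)** If $f\in E_i$, and $g$ is any function of the live non-pivot bits $y_j$ with $j>i$, then $gf\in E$.

**Choosing the key.** Call an arc *clean* if both its ends are live and own no pivot. At a query $y$, call an arc *far* if it ends a path of at least $c_0m/2$ clean passing arcs. Call an arc *useful* if it is far, or clean and blocked.

Every query has at least $e/2$ useful arcs. Indeed, suppose that fewer than $e/2$ clean arcs are blocked. Delete their heads, the dead nodes and the nodes that own a pivot. These are at most $e$ nodes, so a path with at least $c_0m$ nodes remains. All its arcs are clean and passing, and at least $c_0m/2-1\ge e/2$ of them are far. Since an arc meets at most six others, every query has at least $e/14$ node-disjoint useful arcs.

Choose the targets uniformly at random. Sample each clean arc independently with probability $c_1(\log m)/e$, where $c_1$ is a large constant. Call an arc *active* at $y$ if it is sampled and all $2(d+4)$ dimensions of its ends are wrong. A given query has no active useful arc with probability at most
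$$\exp\bigl(-4^{-d-4}c_1(\log m)/14\bigr)\le\frac1{4m}.$$
The expected number of sampled arcs is $O(\log^2m)$. By the union bound and Markov's inequality, we can fix a choice with $O(\log^2m)$ sampled arcs in which every query has an active useful arc. Let $K$ consist of the dimensions of the ends of the sampled arcs. It contains no pivot.

**New values on the key.** We construct functions $x_j'\in E$ for $j\in K$ that have the reported signs and satisfy property 3. Start with $x'_j=\eta\tilde x_j$, where $\eta>0$ is a rational so small that these terms contribute less than $1/10$ in absolute value to each $A(y)$. Then make three additions.

(a) Suppose that $y$ has an active blocked arc. Choose one whose tail $u$ comes last, breaking ties in a fixed order. Let $J$ consist of the dimensions of $u$ and the two guards of this arc. Given $y|_J$, the unperturbed quantities $(1-2y_j)x_j$, $j\in J$, are affine functions of the two input signals of $u$. By (B), they are never all negative. By the theorem of the alternative, some convex combination of them is identically equal to a constant $c\ge0$. Fix its coefficients $\alpha_j\in\mathbb F$, depending only on the arc and on $y|_J$.

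Evaluate these affine functions at the perturbed values of the first guards of the two inputs of $u$, and call the results $\psi_j$. The functions are $2^d$-Lipschitz, so $\psi_j$ differs from $(1-2y_j)x_j$ by less than $\rho/2$. For $j\in J$, add
$$\frac52\,(1-2y_j)\,\alpha_j\,\frac{\psi_j+\rho/2}{c+\rho/2}$$
to $x_j'$. Each such term is zero or has the reported sign, and together they contribute exactly $5/2$ to $A(y)$.

These additions lie in $E$. Let $i$ be the index just before the dimensions of $u$. Since $u$ owns no pivot, the two perturbed values lie in $E_i$. Whether this arc and this $y|_J$ are chosen depends only on bits of $K$ with index greater than $i$. So (E) applies.

(b) Consider each sampled arc whose guards satisfy $(y_j,y_{j'})=(1,0)$ and $(\tau_j,\tau_{j'})=(0,1)$. Add $\tilde x_j/(10m)$ to $x'_j$, and add $(\tilde x_j-1)/(10m)$ to $x'_{j'}$. These terms have the reported signs and lie in $E$ by (E). Each arc contributes $-1/(10m)$ to $A(y)$, so the total contribution lies in $[-1/5,0]$.

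(c) If $y$ has no active blocked arc, take its first active far arc and add $5/2$ to $x'_{j'}$, where $j'$ is the second guard of that arc. This addition is a function of the non-pivot bits, so it lies in $E$. It does not change the sign of $x'_{j'}$, because (b) has added a term of absolute value at least $(2^{m/2}-2)/(10m)$ there.

Exactly one of (a) and (c) applies to each query, which gives property 3.

**The new system.** For $j\in K$, the function $\tilde z_j$ is an affine combination of the $\tilde z_i$ at pivots $i<j$. Substitute this combination for $z_j$ throughout the perturbed system. Then replace the equation of each $j\in K$ by an expression of $x_j'$ as an affine combination of the $z_i$ at pivots.

These are $2|K|$ changes of rank at most one, and they give property 1. At every query, the values outside $K$ are still the $\tilde x_j$, and the values on $K$ are the $x_j'$. This gives property 2. ∎

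## 4 Combining the Stages

There will be $R:=\lfloor e/(4\kappa)\rfloor=\Theta(m/\log^3m)$ stages. In stage $s$, the dead dimensions are $D_s:=K_1\cup\dots\cup K_{s-1}$, and Lemma 4 supplies $K_s$, its targets, $N_s$ and $p_s$. We set $N_0:=B$ and $K_0:=\emptyset$. In this section we take all these data as given and build a valid network from them.

### 4.1 Links and Blocks

We first rescale system $s$. Measure $x_j$ in units of $t^{4j}$ for $j\notin K_s$, and in units of $C:=t^{4|U|+4}$ for $j\in K_s$. Call the rescaled data $\hat N_s,\hat p_s$. Property 1 gives $\hat N_s\lesssim t^{-4}$, and clearly $\hat p_s\lesssim1$.

We have $\operatorname{rank}(N_s-N_{s-1})\le6\kappa$. The special units affect at most $\kappa$ rows of each matrix, so $\operatorname{rank}(\hat N_s-\hat N_{s-1})\le8\kappa$. Gaussian elimination with complete pivoting now gives
$$\hat N_s-\hat N_{s-1}=\sum_{\ell=1}^{8\kappa}\mathbf u_\ell\mathbf r_\ell^{\mathsf T},\qquad \mathbf u_\ell,\mathbf r_\ell\in\mathbb F(t)^U,\quad \mathbf u_\ell,\mathbf r_\ell\lesssim t^{-2}.$$

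Stage $s$ has its own *links* $\ell=0,\dots,8\kappa$. Each link has real parameters $b_\ell$ and $g_\ell$, and the stage has a vector $\mathbf v_s\in\mathbb R^U$. Put $\mathbf u_0:=0$ and $\mathbf r_0:=-\sum_{\ell\ge1}g_\ell\mathbf r_\ell/g_0$. Then
$$\sum_{\ell\text{ of stage }s}(g_\ell\mathbf v_s+\mathbf u_\ell)\,\mathbf r_\ell^{\mathsf T}=\hat N_s-\hat N_{s-1}.\tag{1}$$

Let $L=\Theta(\log m)$, with a sufficiently large constant. There are *blocks* $i=1,\dots,2R$, each consisting of $L$ new *control* dimensions and a *payload*. All dimensions of a block have targets.

- The control dimensions are divided into *pins* and *counters*. There is at least one counter, and all counters have target $1$.
- The payload of block $2s-1$ consists of $L$ new dimensions for each link of stage $s$, the *switches* of that link. We put $c_{2s-1}^{}:=1$ and $\Lambda_{2s-1}:=\Lambda$.
- The payload of block $2s$ is the key $K_s\subseteq U$. We put $c_{2s}^{}:=\Lambda_{2s}:=C$.

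From now on, $c_i$ always denotes this block parameter. The total number of dimensions is $|U|+O(R\kappa L)=O(m)$.

Every dimension $j$ and every link $\ell$ has one more real parameter, $\pi_j$ or $\pi_\ell$. All $b_\ell,g_\ell,\pi_j,\pi_\ell$ and all entries of the $\mathbf v_s$ are fixed in advance. They are positive and algebraically independent over $\mathbb F$.

### 4.2 The Network

There are auxiliary variables $\mu_i$ for the blocks and $\varphi_\ell$ for the links. With $h_0:=0$, we abbreviate
$$a_i:=\delta^i-\mu_i/\Gamma,\qquad h_i:=t^2c_ih_{i-1}+a_i,\qquad H:=h_{2R},$$
$$k_i:=h_{i-1}+a_i,\qquad \omega_i:=\delta^i+tc_ih_{i-1}.$$
For $j\in K_s$ we put $z_j:=y_jx_j-\tau_j\mu_{2s}$. For all other $j\in U$ we put $z_j:=y_jx_j$. Finally,
$$f_\ell:=b_\ell k_i+\mathbf r_\ell^{\mathsf T}z+\pi_\ell\gamma H\qquad\text{for a link $\ell$ of block $i$,}$$
$$\xi:=\hat N_0z+\sum_s\sum_{\ell\text{ of stage }s}(g_\ell\mathbf v_s+\mathbf u_\ell)\varphi_\ell+\sum_sa_{2s}\hat p_s+\gamma H\,(\pi_j)_{j\in U}.$$

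The equations of the network follow. Here $i$ is the block concerned, $L_i$ is its number of counters, and $\sum'$ runs over wrong dimensions only.
$$x_j=\omega_i+\pi_jH/\Gamma\qquad\text{for a counter }j,\tag{2}$$
$$x_j=\varepsilon\omega_i+\sigma_j\mu_i+\pi_jH/\Gamma\qquad\text{for a pin }j,\tag{3}$$
$$x_j=\varphi_\ell+\sigma_j\mu_i+\pi_jH/\Gamma\qquad\text{for a switch $j$ of link $\ell$},\tag{4}$$
$$\varphi_\ell+\Lambda\sum\nolimits'_{\text{switches of }\ell}x_j=f_\ell,\tag{5}$$
$$x_j=\xi_j+\sigma_j\mu_{2s}\ \text{ for }j\in K_s,\qquad x_j=\xi_j\ \text{ for all other }j\in U,\tag{6}$$
$$\frac{\mu_i}\Gamma+W\sum\nolimits'_{\text{pins}}\sigma_jx_j+\Lambda_i\sum\nolimits'_{\text{payload}}\sigma_jx_j-\frac3{L_i}\sum\nolimits'_{\text{counters}}x_j+\frac32tc_ih_{i-1}=\delta^i.\tag{7}$$

A block is *finished* at $y$ if none of its dimensions is wrong. It is *loaded* if it has a wrong pin or a wrong payload dimension.

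The network is meant to work as follows. The quantity $a_i$ vanishes when blocks $1,\dots,i$ are all finished. A link with a wrong switch transmits almost nothing, while a finished block $2s-1$ adds the matrix (1). So when block $2s$ is the first unfinished one, $U$ runs system $s$, driven by $a_{2s}$. The pins and counters hide the targets of later blocks. The vector $\mathbf v_s$ hides the $\mathbf u_\ell$ when the algorithm switches links on in any other situation.

### 4.3 Validity

We first solve the equations of each block, treating $z$ and $a=(a_i)$ as given. Let $n_i$ be the number of wrong pins of block $i$, and let $S_i$ be the sum of their $\sigma_j$. Define $n_\ell$ and $S_\ell$ in the same way for the switches of a link. Let $\nu_i$ be the fraction of counters that are wrong.

We write $\doteq$ for equality up to a multiple of $H$ with coefficient $\lesssim W^*/\Gamma$. This error term is absent in a finished block. Substituting (2)–(4) and (6) into (5) and (7) gives
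$$\varphi_\ell\doteq\frac{f_\ell-\Lambda S_\ell\mu_i}{1+\Lambda n_\ell},\tag{8}$$
$$Q_i\mu_i\doteq\delta^i+3\nu_i\omega_i-\tfrac32tc_ih_{i-1}-W\varepsilon S_i\omega_i-A_i,\qquad Q_i:=\frac1\Gamma+Wn_i+Q_i'.\tag{9}$$
Here the payload term of (7) is $\doteq A_i+Q_i'\mu_i$. For even $i$, we have $A_i=C\sum'_{\text{payload}}\sigma_j\xi_j$, and $Q_i'$ is $C$ times the number of wrong key dimensions. For odd $i$,
$$A_i=\sum_\ell\frac{\Lambda S_\ell f_\ell}{1+\Lambda n_\ell},\qquad Q_i'=\sum_\ell\Bigl(\Lambda n_\ell-\frac{\Lambda^2S_\ell^2}{1+\Lambda n_\ell}\Bigr)\ge\sum_\ell\frac{\Lambda n_\ell}{1+\Lambda n_\ell}.$$

Call $\xi$ the *input* of an even block, and $(f_\ell)$ the input of an odd block. In both cases,
$$A_i\lesssim c_i\|\text{input}\|,\qquad\text{and}\qquad Q_i\ge c_i/2\ \text{ if the block is loaded.}\tag{10}$$
In a block that is not loaded, (7) says that
$$a_i\doteq-3\nu_i\delta^i+(\tfrac32-3\nu_i)\,tc_ih_{i-1}.\tag{11}$$
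Finally, (6) gives
$$z_j=y_j\xi_j-\mu_{2s}\ \text{ for wrong }j\in K_s,\qquad z_j=y_j\xi_j\ \text{ otherwise.}\tag{12}$$
Note that $\mu_i$ occurs in (8) and (12) only if block $i$ is loaded.

Let $i_0$ be the first unfinished block at $y$, with $i_0:=2R+1$ if there is none.

**Lemma 5.** *The network is valid. At every vertex, $z,a\lesssim W^*\delta^{i_0}$. For $i<i_0$ we have $a_i=h_i=0$, and all edges of block $i$ point towards their targets.*

*Proof.* Make $z$ and $a$ variables, with their defining equations. For fixed $(z,a)$, we can solve first the odd blocks, and then $U$ and the even blocks. The determinant of this subsystem is $\prod_\ell(1+\Lambda n_\ell)\prod_iQ_i>0$. Eliminating it leaves a system
$$(z,a)=F\cdot(z,a)+\text{const}.$$

All entries of $F$ are $\lesssim W^*$, and we can say more.

- By (8)–(10) and (12), the coefficients of $z$ in the rows of $z$ are $\lesssim t^{-2}$.
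- If block $i$ is loaded, the whole row of $a_i$ is $\lesssim W^*/\Gamma$.
- Otherwise, by (11), the row of $a_i$ involves only $a_1,\dots,a_{i-1}$, apart from terms $\lesssim W^*/\Gamma$.

Dropping the terms $\lesssim W^*/\Gamma$ changes $\det(I-F)$ by an amount $\lesssim W^*/\Gamma$. It leaves a block triangular matrix with determinant $\approx1$. Hence the determinant of the network is positive for every $y$, and $(I-F)^{-1}\lesssim W^*$.

The constant term involves $\delta^i$ only for unfinished blocks $i$, which gives the bound on $z$ and $a$. The same bound follows for $\xi$, the $\varphi_\ell$, and the $\mu_i$ of loaded blocks.

For $i<i_0$, (11) gives $a_i=h_i=0$ by induction, so $\mu_i=\Gamma\delta^i$. The counters of such a block have value $\approx\delta^i$, and its other dimensions have value $\approx\sigma_j\Gamma\delta^i$. ∎

The proof of validity uses only upper bounds on the parameters. It therefore also applies if we omit all blocks after some index and set any of the $\pi_j,\pi_\ell,b_\ell,g_\ell,\mathbf u_\ell,\mathbf r_\ell$ to zero in the equations.

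## 5 The Lower Bound

The adversary has to answer the queries of stage $s$ before it knows the outcome of that stage or of later ones. We show that it can do so, provided that it chooses the later blocks well.

### 5.1 Quiet Blocks

A block is *quiet* at $y$ if each of its links has a wrong switch, it has a wrong pin, and one of the following holds.

- (Q1) Both targets occur among the wrong pins.
- (Q2) All wrong pins have target $0$, and $\nu_i\le1/3$.
- (Q3) All wrong pins have target $1$, and $\nu_i\ge2/3$.

To *configure* a block means to divide its control dimensions into pins and counters, and to choose the targets of its pins and switches.

**Lemma 6.** *Given at most $m^2$ vertices, any block can be configured so that it is quiet at all of them.*

*Proof.* Make each control dimension a counter, a pin with target $0$, or a pin with target $1$, independently and uniformly. Choose the targets of the switches uniformly. For a given $y$, all of the following hold with probability $1-O(\kappa)2^{-\Omega(L)}$.

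- Each link has a wrong switch.
- There are at least $L/4$ counters.
- For each bit value that $y$ takes on at least $L/12$ control dimensions, some pin with the opposite target is wrong.

If $y$ takes both values that often, we have (Q1). If it has fewer than $L/12$ zeros there, we have (Q2). If it has fewer than $L/12$ ones, we have (Q3). A union bound finishes the proof. ∎

For the rest of this subsection and the next, fix a stage $s$ and put $I:=2s-1$. **Assume that all blocks after $I$ are quiet at $y$.** In particular, $i_0\le I+1$. Call a quantity *tiny* if it is $\lesssim W^*\delta^{i_0}/\Gamma$, and *negligible* if it is $\lesssim t^*\delta^{i_0}/\Lambda$. Tiny quantities are negligible.

By Lemma 5, all errors hidden in $\doteq$ are tiny. So is $\delta^i$ for $i>i_0$. Up to tiny errors, $a_i$ equals $\delta^i$ in a loaded block and is given by (11) otherwise. Hence
$$h_{i_0}\approx\begin{cases}\delta^{i_0}&\text{if block $i_0$ is loaded,}\\-3\nu_{i_0}\delta^{i_0}\neq0&\text{otherwise,}\end{cases}\qquad h_i\approx t^2c_ih_{i-1}\quad(i>i_0).\tag{13}$$
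Thus all $h_i$ with $i\ge i_0$ have the same sign and satisfy $\delta^{i_0}\lesssim h_i\lesssim t^*\delta^{i_0}$.

**Lemma 7.** *Let $Z:=\max(\|z\|,\|\xi\|)$. If $i_0=I+1$, then $Z\lesssim\delta^{i_0}$. If $i_0\le I$, then $Z\lesssim h_I$, $Z\lesssim tk_I$ and $\delta^{i_0}\lesssim k_I$. In every block $i>I$, we have $\mu_i\lesssim\varepsilon t^*\delta^{i_0}$, and all $\varphi_\ell$ are negligible.*

*Proof.* Put $X:=\delta^{i_0}+\max_{i\le I}\bigl(|a_i|+t|h_{i-1}|\bigr)$. By (9) and (10), every loaded block $i\le I$ satisfies $\mu_i\lesssim\|\text{input}\|+X$. For links in blocks $i\le I$, this gives $f_\ell,\varphi_\ell\lesssim X+t^{-2}Z$.

In a quiet block we have $Q_i\ge W$ and $n_\ell\ge1$. So
$$\mu_i\lesssim\varepsilon t^*(Z+\delta^{i_0}),\qquad\varphi_\ell\lesssim t^*(Z+\delta^{i_0})/\Lambda,\qquad a_i\lesssim\delta^{i_0}.$$
The definition of $\xi$ now gives $\xi\lesssim X+t^{-2}Z$, and (12) gives the same bound for $z$. Hence $Z\lesssim X$.

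If $i_0=I+1$, then $X=\delta^{i_0}$. If $i_0\le I$, then $X\lesssim h_I$ by (13). If $i_0=I$, then $k_I=h_I$. If $i_0<I$, then $a_I$ is either tiny or $\approx$ a non-zero rational multiple of $th_{I-1}$. So $|a_I|+|h_{I-1}|\lesssim k_I$, and therefore $X\lesssim tk_I$. All claims follow. ∎

**Lemma 8.** *Let $i>I$. If $i=i_0$, assume that $A_i\approx A\delta^{i_0}$ for a real $A\in(2,3)$. Then the values of all control dimensions and switches of block $i$ have the sign of $h_{i_0}$.*

*Proof.* The quantity $\omega_i$ has the sign of $h_{i_0}$, which settles the counters.

For a link, Lemma 7 gives $f_\ell\approx b_\ell h_{i-1}$. By (8), $\varphi_\ell\approx f_\ell/(1+\Lambda n_\ell)$, and $\mu_i\ll\varphi_\ell$. This settles the switches.

For the pins we use (7), where $Q_i'\mu_i\ll\omega_i$ and $\mu_i/\Gamma$ is tiny. If $i>i_0$, then $A_i\lesssim c_ih_{i-1}\ll\omega_i$ by (10) and Lemma 7. So, up to an error $\ll\omega_i$,
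$$W\sum\nolimits'_{\text{pins}}\sigma_jx_j=\zeta\omega_i,\qquad\text{where }\ \zeta:=\begin{cases}3\nu_i-\frac32&\text{if }i>i_0,\\3\nu_i+1-A&\text{if }i=i_0.\end{cases}$$
By (3), the left-hand side is $W(S_i\varepsilon\omega_i+n_i\mu_i)$ up to a tiny error.

In case (Q1), $\mu_i/(\varepsilon\omega_i)$ differs infinitesimally from $-S_i/n_i\in(-1,1)$. So both $\varepsilon\omega_i+\mu_i$ and $\varepsilon\omega_i-\mu_i$ have the sign of $\omega_i$.

In case (Q2), we have $\zeta<0$ and $S_i=-n_i$. So $\varepsilon\omega_i-\mu_i\approx|\zeta|\omega_i/(Wn_i)$ and $\varepsilon\omega_i+\mu_i\approx2\varepsilon\omega_i$. Case (Q3) is symmetric, with $\zeta>0$.

In all cases these quantities dominate the tiny last term of (3). ∎

### 5.2 Answering a Query

**Lemma 9.** *Suppose that $i_0=I+1$, and that $y|_{U\setminus D_s}$ is one of the queries answered by the stage adversary of stage $s$. Then the values on $U\setminus D_s$ have the signs that it reported. The edges of blocks $1,\dots,I$ point towards their targets, and all other values are positive.*

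*Proof.* Blocks $1,\dots,I$ are covered by Lemma 5. Their links satisfy $\varphi_\ell=\mathbf r_\ell^{\mathsf T}z+\pi_\ell\gamma H$. By (1), (12) and Lemma 7, the equations
$$\xi=\hat N_sz+\delta^{i_0}\hat p_s,\qquad z_j=y_j\xi_j$$
hold up to errors $\lesssim\gamma t^*\delta^{i_0}$.

Since $\hat N_s\lesssim t^{-4}$, the vector $\xi/\delta^{i_0}$ differs from the rescaled solution $x'$ of Lemma 4 by an amount $\lesssim\gamma t^*$. This is $\ll$ every entry of that solution on $U\setminus D_s$. On $U\setminus D_s$ the difference $x_j-\xi_j$ is negligible, so the signs are as reported.

Moreover, $A_{i_0}\approx A(y)\delta^{i_0}$ with $2<A(y)<3$, and $h_{i_0}>0$. Lemma 8 covers the remaining dimensions. ∎

It remains to treat queries that return to an earlier block. The *old data* in stage $s$ consist of the parameters fixed in advance, the outcomes and link vectors of stages $1,\dots,s-1$, and the configurations of blocks $1,\dots,I$. They do not include the vectors $\mathbf u_\ell,\mathbf r_\ell$ of block $I$.

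**Lemma 10.** *If $i_0\le I$, then all values at $y$ are non-zero, and their signs are determined by $y$ and the old data.*

*Proof.* Call something *known* if it is determined by $y$ and the old data. By (11) and (13), the leading terms of $h_{i_0}$, $H$ and $k_I$ are known and have rational coefficients. So Lemma 8 covers the control dimensions and switches of the blocks after $I$.

**The links of block $I$.** For these links, Lemma 7 gives $f_\ell\approx b_\ell k_I$. Up to a tiny error, $h_{I-1}$ is a known element of $\mathbb Q(t,\delta)$. Thus (8) and (9) give, up to a tiny error,
$$\varphi_\ell=\varphi_\ell^0+\sum_{\ell'}\Pi_{\ell\ell'}f_{\ell'},$$
where $\varphi^0_\ell$ and $\Pi_{\ell\ell'}$ are known rational functions over $\mathbb Q$. The same formulas give
$$\Pi_{\ell\ell}=\frac1{1+\Lambda n_\ell}+\frac1{Q_I}\Bigl(\frac{\Lambda S_\ell}{1+\Lambda n_\ell}\Bigr)^2\ge\frac1{1+\Lambda L}.$$

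The $b_\ell$ are algebraically independent, so the no-cancellation principle applies, and the sum dominates the tiny error. Hence each $\varphi_\ell$ is non-zero and has a known leading term. Its leading coefficient lies in the field generated by the $b_{\ell'}$.

Now apply the principle to $\Phi:=\sum_\ell g_\ell\varphi_\ell$, summing over the links of block $I$. We find that $\Phi$ has a known leading term and that $\varphi_\ell\lesssim\Phi$ for each of these links. Since $\mathbf u_\ell\lesssim t^{-2}$, the contribution of block $I$ to $\xi_j$ is $\approx(\mathbf v_s)_j\Phi$.

**The dimensions in $U$ and in blocks $1,\dots,I$.** Take equations (2)–(7) for these dimensions and blocks, with all abbreviations expanded. Move the following terms to the right-hand side:

1. all terms with a factor $\pi_j$ or $\pi_\ell$;
2. the rest of $f_\ell$, for the links of block $I$;
3. the contribution of block $I$ to $\xi$;
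4. all remaining terms that involve a block after $I$.

What is left is a network of the truncated kind described after Lemma 5, so its matrix is invertible. This network is known. Its coefficients are rational functions over the field $\mathbb F'$ obtained from $\mathbb F$ by adjoining the $b_\ell$, the $g_\ell$ and the entries of $\mathbf v_{s'}$ for the stages $s'<s$.

The terms of type 4 are negligible, and they occur only in (5) and (6). There they are $\ll$ the term $\pi\gamma H$ of the same equation, and we merge them with it.

Inverting the matrix now expresses $x_j$ as a known element of $\mathbb K$ plus known multiples of the terms of types 1–3. All non-zero summands have known leading terms. Up to non-zero factors from $\mathbb F'$, their leading coefficients are distinct members of the list
$$1,\qquad\pi_{j'},\qquad\pi_\ell,\qquad b_\ell\ \ (\ell\text{ in block }I),\qquad(\mathbf v_s)_{j'}\cdot(\text{leading coefficient of }\Phi).$$
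This list is linearly independent over $\mathbb F'$. By the no-cancellation principle, $x_j$ is non-zero and has a known sign, provided that some summand is non-zero.

Every equation other than (7) has a term of type 1. If all these terms had multiplier zero, the variable $x_j$ would be a linear combination of the left-hand sides of (7) alone. This is impossible, because the variable $\mu_i$ of the last block used would not cancel. ∎

### 5.3 The Adversary

**Theorem 11.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $\mathcal A$ be a deterministic sink-finding algorithm that accesses its input only through vertex evaluations. Then there is a rational, non-degenerate P-LCP $(M,q)$ of dimension $n$, depending on $\mathcal A$, on whose P-cube $\mathcal A$ needs at least $cn^2/\log^4n$ queries to find the sink. The P-matroid of $M$ can be taken to be uniform.*

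*Proof.* Choose $m=\Theta(n)$ so that the network has at most $n$ dimensions. Pad it with dimensions whose equation is $x_j=1$, and always report these as positive.

The adversary configures block $1$ arbitrarily and then plays $R$ stages of $T$ queries each. In stage $s$, it treats a query $y$ as follows.

- If blocks $1,\dots,2s-1$ are finished at $y$, it passes $y|_{U\setminus D_s}$ to the stage adversary and completes the answer as in Lemma 9.
- Otherwise, it answers with the signs determined in Lemma 10.

At the end of the stage, it applies Lemma 4 and fixes the link vectors of stage $s$. This is possible because at most $R\kappa\le e/4$ nodes are dead. It then uses Lemma 6 to configure block $2s$, and block $2s+1$ if $s<R$, so that they are quiet at all queries made so far.

After stage $R$, the network is fully specified. At every query of stage $s$, all blocks after $2s-1$ are quiet. So by Lemmas 9 and 10, all values at all queries are non-zero and have the reported signs. By Lemmas 1 and 5, the answers come from the P-cube of an instance $(M,q)$ with the stated properties.

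By Lemma 5, the face on which all blocks are finished is a hypersink of this P-cube. No query lies in it, since block $2R$ is quiet at every query. Hence none of the $RT$ queried vertices is the sink.

If $\mathcal A$ stops after fewer than $RT$ queries, we treat its output as one more query and fill up the remaining ones arbitrarily. Its output is then not the sink. Thus $\mathcal A$ needs at least $RT=\Theta(n^2/\log^4n)$ queries. ∎

**Corollary 12.** *Deterministic algorithms that access their input only through vertex evaluations need $\Omega(n^2/\log^4n)$ of them, in the worst case, to find the sink of an $n$-dimensional P-matroid USO.*

The keys and the low-rank changes are chosen after the queries have been seen, so the proof gives no bound for randomized algorithms. It also does not apply to algorithms that know $M$, or that may ask for arbitrary fundamental circuits.

## References

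[1] J. Alwen, J. Blocki and K. Pietrzak. Depth-robust graphs and their cumulative memory complexity. *EUROCRYPT*, 2017.

[2] J. Baligács, Y. Disser and N. Mosis. Finding the sink of an acyclic unique sink orientation takes superpolynomial time. arXiv:2612.37748, 2026.

[3] E. Batziou, J. Fearnley, A. Hollender and R. Savani. Finding the sink takes more time: an almost cubic lower bound for finding the sink of a USO. arXiv:2612.31706, 2026.

[4] M. Borzechowski and S. Weber. On degeneracy in the P-matroid oriented matroid complementarity problem. arXiv:2302.14585, 2023.

[5] P. Erdős, R. L. Graham and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications* 1:365–369, 1975.

[6] J. Foniok, K. Fukuda, B. Gärtner and H.-J. Lüthi. Pivoting in linear complementarity: two polynomial-time cases. *Discrete & Computational Geometry* 42, 2009. arXiv:0807.1249.

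[7] L. Klaus. *A Fresh Look at the Complexity of Pivoting in Linear Complementarity*. PhD thesis, ETH Zürich, 2012.

[8] V. Klee and G. J. Minty. How good is the simplex algorithm? In *Inequalities III*, Academic Press, 1972.

[9] I. Schurr and T. Szabó. Finding the sink takes some time: an almost quadratic lower bound for finding the sink of unique sink oriented cubes. *Discrete & Computational Geometry* 31, 2004.

[10] A. Stickney and L. Watson. Digraph models of Bard-type algorithms for the linear complementarity problem. *Mathematics of Operations Research* 3, 1978.

[11] T. Szabó and E. Welzl. Unique sink orientations of cubes. *FOCS*, 2001.

[12] S. Weber and J. Widmer. Realizability makes a difference: a complexity gap for sink-finding in USOs. arXiv:2207.05985, 2022.
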